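# On Degree Growth and Almost Sure Reachability in Polynomial Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear stochastic system with spectral radius above one has no almost surely reachable bounded target. We ask whether polynomial systems obey a similar test, however the noise enters. The candidate is the almost sure exponential growth rate $\lambda$ of the degree of the $k$-th state as a polynomial in the initial state. We assume i.i.d. noise with finite second moment and a state space containing a translated open cone, but no rank, invertibility or excitation condition. In two cases, we prove that $\lambda>1$ forces doubly exponential escape with positive probability from some initial states, and so excludes every drift certificate. In the first, the coefficients are algebraic, and the noise consists of an integer-valued part and an independent part with bounded density. In the second, the coefficients are arbitrary real numbers and the noise has a bounded density; here almost sure reachability even forces polynomial degree growth. Algebraicity cannot be dropped from the first case. We give a planar family driven by a fair coin that has $\lambda=2$ and reaches a box almost surely for a dense set of parameters in $[-1,1]$, yet does not reach it almost surely for any nonzero rational parameter.

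## I. Introduction

Almost sure reachability requires a stochastic system to enter a target with probability one from every initial state. It is the control counterpart of almost sure termination for probabilistic programs. Majumdar, Sathiyanarayana and Soudjani [1] characterized it by the existence of a drift function and a variant function. Kordabad, Majumdar, Motwani and Soudjani [2] gave a polynomial system that has a drift function but no polynomial one. They also showed that a linear system with spectral radius above one has no drift function at all, whatever its noise matrix. They left structural conditions for nonlinear systems to future work.

The polynomial example in [2] has a feature that suggests such a condition. Its $k$-th state has degree $k+1$ in the initial state, and we will see that unbounded degree alone rules out polynomial drifts. This raises our question: *does exponential growth of the degree rule out all drifts, however the noise enters?* A high degree need not produce large states, because the leading coefficients may be too small to affect real trajectories.

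Escape has been proved for particular scalar polynomial systems [3], [4], and the instability of polynomial autoregressions under unbounded additive noise is familiar in time series analysis [5]. For a single map, exponential degree growth is measured by the algebraic entropy [6]. It has been related to the escape of complex orbits for algebraically stable maps [7] and for planar maps of small topological degree [8]. Hu [9] showed that subexponential degree growth of a dominant rational map is polynomial. Korshunov [10] gave a polynomial contraction with unbounded degrees, and Nerrière [11] studied random products of plane automorphisms. To our knowledge, no published result answers our question for degenerate or discrete noise in arbitrary dimension.

**Contribution.** The answer depends on the noise and, for discrete noise, on the arithmetic of the coefficients. Under the standing assumptions of Section II, we prove the following.

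1. Suppose the coefficients are algebraic, and the noise has independent integer-valued and bounded-density parts. If the degrees grow at rate $\lambda>1$, then $\log|x_k|$ grows at exactly this rate, with probability close to one from typical distant states (Theorem 6).
2. Suppose the coefficients are real and the noise has a bounded density. Then either the degrees grow at most polynomially, or trajectories from some states escape doubly exponentially with positive probability (Theorem 7).
3. The test can fail for a fair coin with one transcendental parameter, and for noise with an unbounded density (Examples 2 and 3).

The three-term inequalities behind Theorem 7 are modeled on Xie's recursive inequalities [12], although we derive them by a dimension count. We convert them into estimates on trajectories with Demailly's approximation method [13]. The contrast between algebraic and Liouville-type coefficients has a precedent for birational surface maps [14], [15].

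**Outline.** Section II states the problem. Section III treats polynomial certificates and gives the counterexamples. Sections IV and V prove the two main theorems, and Section VI concludes.

**Notation.** We write $|\cdot|$ for the maximum norm and $L(z)=\log\max\{1,|z|\}$. For a polynomial map $Q$, $\|Q\|$ is the maximum of $|Q|$ on the closed complex unit polydisc; it bounds every coefficient of $Q$. Constants $c,C>0$ may change from line to line. We abbreviate plurisubharmonic to psh.

## II. Preliminaries and Problem Statement

We consider the system
$$x_{k+1}=f(x_k,w_k),\qquad x_k\in X\subseteq\mathbb R^n,\quad w_k\in\mathbb R^m,\tag{1}$$
where $f$ is polynomial and the Borel set $X$ is forward invariant. Two assumptions hold throughout:

- The $w_k$ are i.i.d. with $\mathbb E|w_k|^2<\infty$.
- $X\supseteq x^*+\mathcal K$ for some point $x^*$ and nonempty open cone $\mathcal K$.

The second covers $\mathbb R^n$ and orthants. Some such condition is needed, as the logistic map on $[0,1]$ shows.

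A target $G$ is *almost surely reachable* if $\mathbb P(\exists k:x_k\in G)=1$ for all $x_0\in X$. Of the two criteria in [1], we need only the first.

**V1: Drift Criterion.** There is a measurable $V:X\to[0,\infty)$, tending to infinity with $|x|$, such that $\mathbb EV(f(x,w))\le V(x)$ outside a compact set $X_0$.

Both **V1** and almost sure reachability of a bounded target imply
$$\mathbb P(|x_k|\to\infty)=0\quad\text{for all }x_0\in X.\tag{2}$$
Indeed, under **V1**, the process $V(x_k)$ stopped on entering $X_0$ is a nonnegative supermartingale, hence almost surely bounded. Restarting at each time gives (2). An almost surely reachable target is visited infinitely often by the Markov property.

Write $x_k=F_k(x_0,\mathbf w)$ with $\mathbf w=(w_0,\dots,w_{k-1})$. Let $D_{j,k}$ be the degree of the random polynomial map $x_j\mapsto x_k$, with constant maps having degree zero, and let $D_k=D_{0,k}$. Degrees are submultiplicative, so Kingman's theorem [16] gives a constant $\lambda\ge1$ with
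$$\log\lambda=\lim_k\tfrac1k\log^+D_k=\inf_k\tfrac1k\mathbb E\log^+D_k\quad\text{almost surely}.$$

**Degree Obstruction Problem.** Determine when $\lambda>1$ implies that (2) fails, so that no drift function and no almost surely reachable bounded target exist.

The degrees always bound the speed of escape from above.

**Lemma 1.** For $0\le j\le k$,
$$L(x_k)\le D_{j,k}L(x_j)+C\sum_{i=j}^{k-1}D_{i+1,k}\,(1+L(w_i)).\tag{3}$$
Moreover, $\limsup_k L(x_k)^{1/k}\le\lambda$ almost surely.

*Proof.* Let $\|P\|_1$ be the largest sum of absolute values of coefficients among the components of $P$. Then
$$\|P\circ Q\|_1\le\|P\|_1\max\{1,\|Q\|_1\}^{\deg P}.\tag{4}$$
Since $\log^+\|f(\cdot,w)\|_1\le C(1+L(w))$, backward induction gives (3). For fixed $\ell$,
$$\max_j\log^+D_{j,k}\le C\ell+\sum_{i<k/\ell}\log^+D_{i\ell,(i+1)\ell}.$$
By the law of large numbers, $\limsup_k\max_jD_{j,k}^{1/k}\le\lambda$. Finally, $L(w_i)=O(\log i)$ almost surely by the Borel–Cantelli lemma. ∎

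Our lower bounds use a standard estimate.

**Lemma 2.** Let $\zeta\in\mathbb R^l$ have a bounded density and finite second moment. There are $c,C>0$ such that every nonzero complex polynomial map $Q$ of degree at most $d$ satisfies
$$\mathbb P\big(\big|\log|Q(\zeta)|-\log\|Q\|\big|>dy\big)\le Ce^{-cy},\qquad y\ge0.$$

*Proof.* We may assume $d\geq1$. The maximum principle gives $|Q(z)|\le\|Q\|e^{dL(z)}$, which bounds the upper tail.

Bernstein's lemma in each variable gives $\|Q\|\le C^d\max_{[-1,1]^l}|Q|$. For a cube $K$ and measurable $E\subseteq K$, the Brudnyi–Ganzburg inequality [17] states that
$$\sup_K|Q|\le(4l\operatorname{vol}K/\operatorname{vol}E)^d\sup_E|Q|.$$
Thus, for $R\ge1$, the set $\{|Q|\le e^{-dy}\|Q\|\}$ meets $[-R,R]^l$ in volume at most $CR^le^{-y}$. Its probability is at most $CR^le^{-y}+CR^{-2}$. Take $R=e^{y/(l+2)}$. ∎

## III. The Limitations of Polynomial Certificates and of the Degree Test

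We first show that polynomial drifts exist only for systems that are linear in lifted coordinates. The lifting is Sontag's observation space construction [18].

**Proposition 3.** Suppose $V$ satisfies **V1** and $|x|^a\le V(x)\le|x|^b$ for all large $x\in X$, where $0<a\le b$. Then $D_k\le b/a$ almost surely for every $k$. Moreover, there are matrices $A(w)$ and a polynomial map $\Phi$, whose components include the coordinates, such that $\Phi(f(x,w))=A(w)\Phi(x)$ for every $w$ in the support of the noise.

*Proof.* Suppose $\mathbb P(D_k=d)>0$, where $d>d'>b/a$. By Fubini's theorem, there is $z\in\mathcal K$ such that, starting from $x_0=x^*+Rz$,
$$\liminf_{R\to\infty}\mathbb P(|x_k|\ge R^{d'})>0.$$
Trajectories visiting $X_0$ before time $k$ contribute $o(1)$, since on them $|x_k|$ is bounded by a function of the noise alone. By Markov's inequality for the stopped supermartingale, the others contribute at most $V(x_0)/R^{ad'}\to0$. This is a contradiction.

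The degree bound is a closed condition, so it holds for all noise words in the support. The components of the corresponding maps $F_k(\cdot,\mathbf w)$, $k\ge0$, therefore span a finite-dimensional space. This space is stable under composition with $f(\cdot,w)$, and we let $\Phi$ list a basis containing the coordinates. ∎

If $X$ is semialgebraic, every polynomial drift satisfies the hypothesis. The reason is that $\inf\{V(x):x\in X,\ |x|\ge R\}$ is semialgebraic in $R$ and tends to infinity, so it exceeds a positive power of $R$.

**Example 1.** The polynomial system in [2] is
$$\xi_{k+1}=\tfrac12\xi_k(1+\eta_k+w_k),\qquad \eta_{k+1}=\tfrac12\eta_k$$
on the positive quadrant, with $w_k$ uniform on $[-1,1]$. Here $D_k=k+1$, so Proposition 3 recovers the absence of a polynomial drift. If the two right-hand sides are exchanged, the degrees become Fibonacci numbers. Theorem 6 then excludes every drift.

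The next two examples show that $\lambda>1$ is not always an obstruction.

**Example 2.** Let $w_k\in\{0,1\}$ be a fair coin, and consider on $\mathbb R^2$
$$\xi_{k+1}=\eta_k\xi_k^2,\qquad \eta_{k+1}=w_k(2\eta_k^2-1)+(1-w_k)\vartheta,\qquad\vartheta\in[-1,1].$$
Suppose the orbit of $\vartheta$ under $\eta\mapsto2\eta^2-1$ avoids zero. After the first coin equal to $0$, each $\eta_k$ is a nonzero number in $[-1,1]$ that does not depend on the initial state. From then on the degree doubles at every step, so $\lambda=2$. Also,
$$2^{-k}\log|\xi_k|=\log|\xi_0|+\sum_{j<k}2^{-j-1}\log|\eta_j|.\tag{5}$$

Put $n_1=1$ and $n_{i+1}=2^{9^{n_i}}$. Let $s=s_0+\sum_i2^{-n_i}$, where $s_0$ is any dyadic rational, and take $\vartheta=\cos\pi s$. These parameters are dense in $[-1,1]$. The orbit $\cos(2^j\pi s)$ avoids zero because $s$ is irrational.

For large $i$, the number $2^{n_i-1}s$ lies within $2^{n_i-n_{i+1}}$ of $\mathbb Z+\frac12$. The coin word consisting of one $0$ followed by $n_i-1$ ones therefore produces $|\eta|\le\pi2^{n_i-n_{i+1}}$. The probability that none of the first $4^{n_i}$ disjoint blocks of length $n_i$ equals this word is at most $\exp(-2^{n_i})$.

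Hence, almost surely, for all large $i$ the word is completed at some time $j\le8^{n_i}$. The corresponding terms of (5) tend to $-\infty$, and only finitely many terms are positive. Thus $\xi_k\to0$, and $G=(-2,2)^2$ is almost surely reachable.

For rational $\vartheta\ne0$, the orbit also avoids zero, since $1/\sqrt2$ is irrational. Again $\lambda=2$, but now Theorem 6 shows that no bounded target is almost surely reachable.

**Example 3.** Let $x_{k+1}=w_kx_k^2$ on $\mathbb R$. Let $w_k$ have a symmetric density on $[-1,1]$ with $\mathbb P(|w_k|\le e^{-2^j})\ge1/(j+2)$ for all $j\ge0$. Then $\lambda=2$. By the second Borel–Cantelli lemma, $\sum_j2^{-j-1}\log|w_j|=-\infty$ almost surely. As in (5), $x_k\to0$ from every initial state.

Table I summarizes the cases.

**Table I.** Does $\lambda>1$ exclude almost sure reachability of bounded targets?

| Noise | Algebraic coefficients | Real coefficients |
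|---|---|---|
| Bounded density | Yes (Theorem 6) | Yes (Theorem 7) |
| Independent integer-valued and bounded-density parts | Yes (Theorem 6) | Not always (Example 2) |
| Arbitrary density | Not always (Example 3) | Not always (Example 3) |

## IV. Almost Sure Reachability for Systems with Algebraic Coefficients

The following assumption includes probabilistic loops that choose at random among finitely many polynomial assignments with rational constants.

**Assumption 4.** The coefficients of $f$ are algebraic. The noise is $w_k=(\omega_k,\zeta_k)$, where $\omega_k$ is an integer vector, and $\zeta_k$ is independent of $\omega_k$ and has a bounded density. Either part may be absent.

We use a refinement of Kingman's theorem.

**Theorem 5** (Gouëzel–Karlsson [19, Theorem 1.1]). Let $a(k,\omega)$ be an integrable subadditive cocycle over an ergodic transformation $\sigma$, with finite asymptotic average $A$. For almost every $\omega$, there are numbers $\delta_j\to0$ and infinitely many $k$ such that
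$$|a(k,\omega)-a(k-j,\sigma^j\omega)-Aj|\le j\delta_j\quad\text{for all }j\le k.$$

**Theorem 6.** Suppose Assumption 4 holds and $\lambda>1$. Let $x_0=x^*+R\xi$, where $\xi$ is independent of the noise and uniform on a fixed ball in $\mathcal K$. Then
$$\lim_{R\to\infty}\mathbb P\Big(\lim_{k\to\infty}L(x_k)^{1/k}=\lambda\Big)=1.$$
In particular, no function satisfies **V1**, and no bounded target is almost surely reachable.

*Proof.* We proceed in four steps.

**Step 1: Good times.** Almost surely, $D_{j,k}$ equals the degree obtained by treating the $\zeta_i$ as indeterminates. It therefore depends only on the sequence $(\omega_i)$. Since $\lambda>1$, all these degrees are almost surely positive.

Fix a typical sequence $(\omega_i)$ and condition on it. Theorem 5 gives an infinite set $\mathcal N$ and numbers $\kappa_j=\lambda^{-j+o(j)}$ such that
$$D_{j,k}\le\kappa_jD_k\qquad(k\in\mathcal N,\ 0\le j\le k).\tag{6}$$
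The number $S=1+\sum_j\kappa_{j+1}(1+L(\omega_j))$ is finite.

**Step 2: A leading coefficient is not too small.** For $k\in\mathcal N$, regard $F_k$ as a polynomial in $(x,\zeta_0,\dots,\zeta_{k-1})$. Choose a component and a monomial of $x$-degree $D_k$ with coefficient $a\ne0$.

The coefficients of $f$ lie in a fixed number field. Let $q$ be a positive integer such that those of $qf$ are algebraic integers. Put $\Sigma=\sum_{j=1}^kD_{j,k}\le SD_k$. Backward induction shows that $q^\Sigma a$ is an algebraic integer. The estimate behind (4), applied under each embedding of the field, bounds all its conjugates by $e^{CSD_k}$. Its norm is a nonzero integer, so
$$|a|\ge e^{-CSD_k}.$$

**Step 3: The state is large at good times.** After substituting $x=x^*+R\xi$, the chosen monomial has coefficient $R^{D_k}a$. Substitute the random values of $\xi,\zeta_0,\dots,\zeta_{k-1}$ one block at a time, tracking the coefficient of the remaining part of this monomial.

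Each new coefficient is the value, at an independent block, of a polynomial having the previous coefficient among its own. That polynomial has degree at most $D_k$ for $\xi$, and at most $CD_{j+1,k}$ for $\zeta_j$. By Lemma 2, the expected positive part of the drop in log-modulus is at most $C$ times this degree. The final coefficient is a component of $x_k$. Summing and using Step 2 gives
$$\mathbb E\big(\log R-D_k^{-1}\log|x_k|\big)^+\le CS.$$
Thus $\mathbb P(L(x_k)<D_k)\le CS/(\log R-1)$ for $R>e$. By Fatou's lemma, with probability at least $1-CS/(\log R-1)$, we have $L(x_k)\ge D_k$ for infinitely many $k\in\mathcal N$.

**Step 4: The state is large at all late times.** On this event, (3) and (6) give, for every $j$,
$$1\le\kappa_jL(x_j)+C\sum_{i\ge j}\kappa_{i+1}(1+L(w_i)).$$
The sum tends to zero almost surely, so $L(x_j)\ge1/(2\kappa_j)$ for all large $j$. Together with Lemma 1, this yields $L(x_j)^{1/j}\to\lambda$. The conditional probability of this conclusion tends to one as $R\to\infty$, and dominated convergence removes the conditioning. ∎

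## V. Almost Sure Reachability for Systems with Continuous Noise

Step 2 above is unavailable for transcendental coefficients. We now show that the behavior in Example 2 nevertheless cannot occur when the noise has a bounded density. The noise may enter multiplicatively, act on few coordinates, or not enter at all.

**Theorem 7.** Let $f$ have arbitrary real coefficients, and let $w_k$ have a bounded density.

(a) If $\lambda=1$, then $D_k=O(k^{c_n})$, where $c_n=12n^2\log(32n)$. From every initial state, $L(x_k)=O(k^{c_n+2})$ almost surely.

(b) If $1<\gamma<\lambda$, then $\mathbb P(\liminf_kL(x_k)^{1/k}\ge\gamma)>0$ for a set of initial states of positive Lebesgue measure.

Consequently, if **V1** holds or a bounded target is almost surely reachable, then $D_k=O(k^{c_n})$.

The exponent must depend on $n$. All orbits of $y\mapsto\frac12(y_1,y_1y_2,\dots,y_{n-1}y_n)$ tend to zero, while $D_k=\sum_{i<n}\binom ki$. Part (a) also has no analogue for coins. Applying a quadratic Hénon map or its inverse with equal probability gives $D_k=2^{|S_k|}$, where $S_k$ is a simple random walk.

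The proof has three parts. Part A proves (a) and an inequality between degrees. Part B transfers this inequality to expected logarithms of the state. Part C deduces escape.

### Part A: An inequality between degrees

For $Q\in\mathbb C[x]$, let $v_k(Q)$ be the $x$-degree of $Q(F_k(x,\mathbf w))$, with $\mathbf w$ indeterminate and $\deg0=-\infty$. Almost surely, $D_k$ is the largest value of $v_k$ on affine functions. We use four elementary facts.

- $v_k(PQ)=v_k(P)+v_k(Q)$ and $v_k(P+Q)\le\max\{v_k(P),v_k(Q)\}$.
- $v_{k+1}(Q)\le D_1\max\{v_k(Q),0\}$.
- The prime ideals $\{v_k=-\infty\}$ increase with $k$. Hence they equal a fixed ideal $I$ for all $k\ge k_0$, for some $k_0\ge1$.
- For each $Q$ and $l$, there is $Q'$ with $v_j(Q')=v_{j+l}(Q)$ for all $j\ge0$.

For the last fact, take $Q'=Q\circ F_l(\cdot,\mathbf w')$, where the entries of $\mathbf w'$ are algebraically independent over the coefficients of $f$ and $Q$.

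Call $s\in\mathbb R$ an *$N$-slope* if there are $Q$ and $i\ge N$ such that
$$v_i(Q)>0,\qquad v_{i+j}(Q)\le2e^{sj}v_i(Q)\quad\text{for }|j|\le N.$$

**Lemma 8.** Let $r=2n$ and $h\ge k_0$. Among any $r$ distinct $rh$-slopes, two differ by less than $\Delta=2\log(16r)/h$.

*Proof.* Suppose $s_1<\dots<s_r$ have gaps at least $\Delta$. By the fourth fact, we may choose a witness $Q_b$ for $s_b$ centered at time $bh$. Set $c_1=1$, $c_{a+1}=c_ae^{h(s_a+s_{a+1})/2}$ and $\nu_a=v_{ah}/c_a$. For $a\ne b$,
$$\nu_a(Q_b)\le2e^{-h\Delta/2}\nu_b(Q_b)=\nu_b(Q_b)/(8r).$$
Replacing the $Q_b$ by powers, we may assume that all $\nu_b(Q_b)$ lie in an interval $[H,2H]$ with $H>0$. Then $\nu_a(Q_b)\le H/(4r)$ for $a\ne b$.

Let $E(M_1,\dots,M_r)\subseteq\mathbb C[x]/I$ be the span of the products $\prod_bQ_b^{i_b}$ with $0\le i_b\le M_b$. Suppose $M_a=M\geq1$ and all $M_b\le3M$. Every element of this space $E$ has
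$$\nu_a\le M\nu_a(Q_a)+\tfrac34MH<2M\nu_a(Q_a).$$
Every nonzero element of $Q_a^{2M}E$ has $\nu_a\ge2M\nu_a(Q_a)$, because $\nu_a\ge0$ outside $I$. The two spaces therefore meet only in zero. Hence raising $M_a$ to $3M$ at least doubles the dimension.

Doing this for each $a$ and iterating gives $\dim E(3^i,\dots,3^i)\ge4^{ni}$. But these spaces are spanned by polynomials of degree $O(3^i)$ in $n$ variables, so their dimension is $O(3^{ni})$. This is a contradiction. ∎

*Proof of Theorem 7(a).* For $s>0$, let $i(s)$ be the least maximizer of $D_ie^{-si}$. It is nonincreasing in $s$. Put $h=\lceil2r\log(16r)/s\rceil$, which is at least $k_0$ for small $s$.

If $i(s)\ge rh$, then coordinate functions witness that $s/r,2s/r,\dots,s$ are $rh$-slopes. This contradicts Lemma 8. So $i(s)<rh\le c_n/s$ for small $s$.

The convex function $\psi(s)=\max_i(\log D_i-si)$ has derivative $-i(s)$ almost everywhere. Hence $\psi(s)\le c_n\log(1/s)+C$ for $s\le1$. Taking $s=1/k$ bounds $D_k$, and (3) bounds $L(x_k)$. ∎

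**Lemma 9.** If $\lambda>1$, there is $\mu\in(1,\lambda)$ with the following property. For $\mu<\sigma_1<\sigma_2<\lambda$ and all large $\ell$, every polynomial $Q$ satisfies
$$v_\ell(Q)\le\max\{\sigma_1^\ell v_0(Q),\ \sigma_2^{-\ell}v_{2\ell}(Q)\}.$$

*Proof.* Call $s$ *critical* if it is an $N$-slope for every $N$. By Lemma 8, there are finitely many critical values. Choose $\mu$ so that $(\log\mu,\log\lambda)$ contains none. Choose $\varepsilon>0$ and a smooth $\Psi$ on $[0,3]$, with derivative in this interval, such that
$$\Psi(1)-\Psi(0)\le\log\sigma_1-\varepsilon,\qquad\Psi(2)-\Psi(1)\ge\log\sigma_2+\varepsilon.$$

Suppose $Q$ violates the inequality, so that $v_\ell(Q)>0$. Put $g_j=\log v_j(Q)-\ell\Psi(j/\ell)$, with $g_j=-\infty$ if $v_j(Q)\le0$. Then
$$g_0,\,g_{2\ell}\le g_\ell-\varepsilon\ell,\qquad g_{j+1}\le g_j+\log D_1.$$
For a small fixed $c>0$, the maximum of $g_j$ over $0\le j\le(2+c)\ell$ is therefore attained at some $i\in[c\ell,2\ell]$. For $|j|\le c\ell$,
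$$v_{i+j}(Q)\le v_i(Q)\exp\big(j\Psi'(i/\ell)+O(j^2/\ell)\big).$$
If violations occurred for infinitely many $\ell$, any limit point of $\Psi'(i/\ell)$ would be critical, contrary to the choice of $\mu$. ∎

### Part B: From degrees to expected logarithms

Fix $1<\gamma<\lambda$ and $\sigma_1\in(\mu,\lambda)$. Choose $p\in(1,3/2]$ close to one, and then $\sigma_2$, such that
$$\max\{\sigma_1,\gamma\}^p<\sigma_2<\lambda<\sigma_2^p.$$
Put $\beta=\sigma_1^\ell$, $\alpha=\sigma_2^\ell$, $\Gamma=\gamma^\ell$ and $D=D_\ell$. For large $\ell\ge k_0$,
$$16(2\beta)^p\le\alpha<D,\qquad4D\le(\alpha/2)^p,\qquad4\Gamma^p\le\alpha.\tag{7}$$

Replace (1) by the system observed every $\ell$ steps, whose noise still has a bounded density. By (3), it suffices to show for the new system that $L(x_j)>\Gamma^j$ eventually, with positive probability, from a set of positive measure. We now have $D_1=D$ and
$$v_1\le\max\{\beta v_0,\ v_2/\alpha\}.\tag{8}$$
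Also, the complex images of all $F_j$, $j\ge1$, have the same Zariski closure $Y$, the zero set of $I$.

For $z\in\mathbb C^n$, define
$$u_k(z)=\mathbb E\,L(F_k(z,\mathbf w)),\qquad N_k(t)=\max_{|z|\le e^t}u_k(z).$$
The functions $u_k$ are continuous, nonnegative and psh, and $u_{k+j}(z)=\mathbb Eu_k(F_j(z,\mathbf w))$. For $B,t\ge1$, call $u_k$ *$(B,t)$-bounded* if
$$u_k(z)\le Bt\,(1+L(z)/t)^p\quad\text{for all }z.$$
In that case $u_{k+1}$ is $(CB,t)$-bounded. Constants in this part do not depend on $k$, $B$ or $t$.

We use two analytic tools. The first is **truncation**. Suppose $s\geq1$, $M\geq0$, and $g$ is holomorphic near $\{|z|\le e^{2s}\}$ and bounded there by $e^M$. By Cauchy's estimates, its Taylor polynomial of any degree $d\ge M/s$ differs from $g$ by at most one on $\{|z|\le e^s\}$. The second tool is extension from a point.

**Theorem 10** (Ohsawa–Takegoshi [20]; see [13]). Let $\Omega=\{|y|<R\}\subset\mathbb C^n$, let $\varphi$ be continuous and psh on $\Omega$, and let $y_0\in\Omega$. There is a holomorphic $g$ on $\Omega$ with $g(y_0)=e^{\varphi(y_0)}$ and
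$$\int_\Omega|g|^2e^{-2\varphi}\le C\operatorname{vol}\Omega,$$
where $C$ depends only on $n$.

We first show that finitely many noise steps change a quantity of size $Bt$ by only $O(B)$.

**Lemma 11.** Fix $j\geq1$. Suppose $u_k$ is $(B,t)$-bounded and $|z|\le e^t$. Then $\phi(w)=u_k(F_j(z,w))$ satisfies $\operatorname{Var}\phi(\mathbf w)\le CB^2$, and
$$\phi(w)\le u_{k+j}(z)+CB(1+L(w))\quad\text{for all complex }|w|\le e^t.$$

*Proof.* We have $\phi(w)\le CBt(1+L(w)/t)^p$. Write $\phi(w)=\mathbb E'L(Q(w))$, where $Q(w)=F_k(F_j(z,w),\mathbf w')$ and $\mathbb E'$ averages over $\mathbf w'$.

Let $M$ be the maximum of $L\circ Q$ on $|w|\le e^{2t}$. Poisson's inequality bounds $M$ by a constant times the mean of $L\circ Q$ on the torus of radius $2e^{2t}$. Thus $\mathbb E'M\le CBt$.

Let $Q_0$ be the truncation of $Q$ at degree $d=\lfloor M/t\rfloor+1$, and put $\bar a=\mathbb E'\log^+\|Q_0\|$. Then $\mathbb E'd\le CB$ and $\bar a\le CBt$. On $|w|\le e^t$, we have $|L(Q)-L(Q_0)|\le\log2$, so
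$$\phi(w)\le\bar a+CB(1+L(w)).$$
Lemma 2 and Minkowski's inequality bound the $L^2$ norm of $\phi(\mathbf w)-\bar a$ on $\{|\mathbf w|\le e^t\}$ by $CB$. On the complement, $|\phi(\mathbf w)-\bar a|\le CB\,L(\mathbf w)^p$. Hence $\|\phi(\mathbf w)-\bar a\|_{L^2}\le CB$. Both claims follow, since $\mathbb E\phi(\mathbf w)=u_{k+j}(z)$. ∎

The next lemma is the main step. It replaces $u_{k+1}$ by a polynomial whose degree is independent of $k$, so that small coefficients of long compositions play no role.

**Lemma 12.** Let $0<\theta<1$ and $0<b\le1\le a$. Suppose that $v_1\le(1-\theta)av_0+\theta bv_2$ outside $I$. There is $T_0$ such that, if $t\ge T_0$ and $u_k$ is $(B,t)$-bounded, then
$$N_{k+2}(t)\le(1-\theta)N_{k+1}(at)+\theta N_{k+3}(bt)+Bt.$$

*Proof.* Fix $K>a$ such that $|F_j(z,w)|+1\le e^{Kt}$ whenever $j\le2$, $t\ge1$ and $|z|,|w|\le e^t$.

**Step 1: A bound near the image of $F_2$.** By generic smoothness, there is a nonzero polynomial $J$ such that $F_3$ is a submersion into the smooth locus of $Y$ wherever $J\ne0$. Consider the points $q$ with $|q|\le R$ and $|J(q)|\ge1/R$. Let $\rho(R)$ be the supremum of the radii $\rho\le1$ such that, for all these $q$,
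$$F_3(\{q':|q'-q|\le1\})\supseteq\{y\in Y:|y-F_3(q)|\le\rho\}.$$
It is positive by compactness and semialgebraic in $R$ by the Tarski–Seidenberg theorem. Hence $\rho(R)\ge R^{-C}$ for large $R$.

Write $J=J(z,w,w')$, where $w$ collects the first two noise variables and $w'$ is the third. Choose a nonzero coefficient of $J$ as a polynomial in $w'$, and let $J_0(z,w)$ be its top homogeneous part in $z$. Call $(z,w)$ a *test point* if $|z|<1/2$, $|w|<1$ and $J_0(z,w)\ne0$.

We claim that there is $M_1>0$ such that, for each test point and all large $t$,
$$u_{k+1}(y)\le N_{k+3}(bt)+CB\quad\text{if }|y-F_2(e^{bt}z,w)|\le e^{-M_1t}.\tag{9}$$
The threshold for $t$ may depend on the test point, but $M_1$ does not.

Indeed, $\|J(e^{bt}z,w,\cdot)\|$ stays bounded away from zero as $t\to\infty$. By Lemma 2, for large $t$, a noise sample $w'$ satisfies
$$|w'|\le e^t/2,\qquad|J(e^{bt}z,w,w')|\ge e^{-t}$$
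except with probability at most $t^{-2}$. For such $w'$, the point $f(y,w')\in Y$ lies within $e^{(C-M_1)t}$ of $F_3(e^{bt}z,w,w')$. If $M_1$ is large, this distance is less than $\rho(e^t)$. Then $f(y,w')=F_3(\tilde z,\tilde w)$ with $|\tilde z|\le e^{bt}$ and $|\tilde w|\le2+|w'|$. Lemma 11 gives
$$u_k(f(y,w'))\le N_{k+3}(bt)+CB(1+L(w')).$$
For the remaining $w'$, use $u_k(f(y,w'))\le CBt(1+L(w'))^p$ and the Cauchy–Schwarz inequality. Averaging proves (9).

**Step 2: A polynomial of bounded degree.** Apply Lemma 11 to $u_{k+1}$ at a point $z_0$ attaining $N_{k+2}(t)$. By Chebyshev's inequality, there is $y_0=f(z_0,w_0)$ with $|w_0|\le C$ and $u_{k+1}(y_0)\ge N_{k+2}(t)-CB$.

Put $C_1=n(2K+M_1)$ and $\Lambda=2C_1$. Apply Theorem 10 with $\varphi=\Lambda u_{k+1}/B$ and $R=2e^{2Kt}$. For $|y|\le e^{2Kt}$ and $0<\rho\le1$, the mean value inequality gives
$$\log|g(y)|\le\max_{|y'-y|\le\rho}\varphi(y')+n(2Kt-\log\rho)+C.\tag{10}$$
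In particular, $\log|g|\le Ct$ there. Truncation yields a polynomial $Q$ of degree at most a fixed $d$, with $|Q-g|\le1$ on $|y|\le e^{Kt}$. By the choice of $y_0$,
$$L(Q(y_0))\ge\tfrac\Lambda BN_{k+2}(t)-C.\tag{11}$$
Use (10) with $\rho=1$, and then with $\rho=e^{-M_1t}$ together with (9). For each test point and large $t$, we obtain
$$L(Q(e^{at}z))\le H_0+C,\qquad L(Q(F_2(e^{bt}z,w)))\le H_2+C,\tag{12}$$
where $H_0=\frac\Lambda BN_{k+1}(at)+C_1t$ and $H_2=\frac\Lambda BN_{k+3}(bt)+C_1t$.

**Step 3: Applying the degree inequality.** Test points form a nonempty open set. Finitely many of them therefore determine all polynomials in $(z,w)$ of degree at most $d\deg F_2$. Thus, for large $t$, (12) bounds every coefficient of its two polynomials by $Ce^{H_0}$ and $Ce^{H_2}$, respectively.

Any two flags in a finite-dimensional space admit a common adapted basis. Choose a basis $(Q_i)$ of the polynomials of degree at most $d$ such that every sublevel space of $v_0$ or $v_2$ is spanned by basis vectors. Write $Q=\sum_ic_iQ_i$.

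Let $Q_i\notin I$ and $j\in\{0,2\}$. The functional $Q\mapsto c_i$ vanishes on $\{v_j<v_j(Q_i)\}$. It is therefore a fixed linear combination of coefficients of $Q\circ F_j$ at monomials of $z$-degree at least $v_j(Q_i)$. Consequently,
$$\log|c_i|+at\,v_0(Q_i)\le H_0+C,\qquad\log|c_i|+bt\,v_2(Q_i)\le H_2+C.$$
By hypothesis, $\log|c_i|+t\,v_1(Q_i)\le(1-\theta)H_0+\theta H_2+C$.

Now $|Q_i(y_0)|\le Ce^{tv_1(Q_i)}$ for $Q_i\notin I$, while $Q_i(y_0)=0$ for $Q_i\in I$. Hence $L(Q(y_0))\le(1-\theta)H_0+\theta H_2+C$. Comparing with (11) and multiplying by $B/\Lambda$ gives the assertion with error $Bt/2+CB$. This is at most $Bt$ for large $t$. ∎

**Lemma 13.** For large $T$, the numbers $A_k=\sup_{t\ge T}N_k(t)/t^p$ satisfy
$$A_{k+1}\ge\tfrac\alpha2A_k\ \text{ for all }k,\qquad A_k\le N_k(\alpha T)\ \text{ for infinitely many }k.$$

*Proof.* By (3), which also holds for complex states, $A_k\le CD^k$. Moreover, $N_j(t)/t\to D_j$ as $t\to\infty$. The upper bound is (3), and the lower bound follows from Fatou's lemma along a generic ray. Thus $T^{p-1}A_j\to D_j$ as $T\to\infty$.

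We have $D_0=1$ and $D_1>\alpha>\beta$. Applying (8) to a coordinate with $v_1=D_1$ gives $D_2\ge\alpha D_1$. So the first assertion holds for $k=0,1$ when $T$ is large.

Suppose it holds up to $A_{k+2}\ge\frac\alpha2A_{k+1}$. For $t\ge T$, the function $u_k$ is $(B,t)$-bounded with $B=A_kt^{p-1}\ge A_0T^{p-1}=1$. By (8), Lemma 12 applies with $(\theta,a,b)=(1/\alpha,2\beta,1)$ and with $(1/2,2\beta,2/\alpha)$. By (7), $(2\beta)^pA_{k+1}+A_k\le A_{k+2}/4$. Therefore
$$N_{k+2}(t)/t^p\le\tfrac14A_{k+2}+A_{k+3}/\alpha\qquad(t\ge T),\tag{13}$$
$$N_{k+2}(t)/t^p\le\tfrac14A_{k+2}+\tfrac12(2/\alpha)^pA_{k+3}\qquad(t\ge\alpha T).\tag{14}$$
Taking the supremum in (13) gives $A_{k+3}\ge\frac34\alpha A_{k+2}$, which completes the induction.

Since $A_k\le CD^k$, we have $A_{k+3}\le2DA_{k+2}$ for infinitely many $k$. For these $k$, (7) bounds the right-hand side of (14) by $A_{k+2}/2$. The supremum defining $A_{k+2}$ may then be restricted to $t\le\alpha T$, which proves the second assertion. ∎

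### Part C: Escape of real trajectories

*Proof of Theorem 7(b).* Suppose that, from almost every $x\in X$, we have $L(x_j)\le\Gamma^j$ infinitely often with probability one. Fix such an $x$.

**Step 1: The variables $Z_k=L(x_k)/A_k$ are bounded in $L^2$.** The process $M_j=u_{k-j}(x_j)$, $0\le j\le k$, is a martingale with $M_k=L(x_k)$ and $M_0\le C_xA_k$. Apply Lemma 11 conditionally on $x_j$, with $t=T+L(x_j)$ and $B=A_{k-j-1}t^{p-1}$. Since $2p-2\le1$, Lemma 13 and (3) give
$$\mathbb E(M_{j+1}-M_j)^2\le CA_{k-j-1}^2\,\mathbb E(T+L(x_j))\le C_xA_k^2(2/\alpha)^{2j}D^j.$$
By (7), this is at most $C_xA_k^24^{-j}$. Summing over $j$ proves the claim.

**Step 2: $u_k(x)/A_k\to0$.** Let $\tau$ be the first $j\ge j_0$ with $L(x_j)\le\Gamma^j$. It is almost surely finite. By the Markov property, Lemma 13 and (7),
$$\mathbb E[Z_k;\tau\le k]\le\sup_{j\ge j_0}(2/\alpha)^j(T+\Gamma^j)^p\le C2^{-j_0}.$$
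By Step 1, $\mathbb E[Z_k;\tau>k]\le C_x\mathbb P(\tau>k)^{1/2}\to0$. Since $\mathbb EZ_k=u_k(x)/A_k$ and $j_0$ is arbitrary, the claim follows.

**Step 3: From real to complex states.** Choose a basis $y_1,\dots,y_n$ of $\mathbb R^n$ whose positive combinations lie in $\mathcal K$. Define
$$\pi(z)=x^*+\sum_iz_i^2y_i,\qquad h_k=u_k\circ\pi/A_k.$$
The $h_k$ are continuous and psh, with $0\le h_k\le C(1+L)^p$. By Step 2, they tend to zero almost everywhere on $\mathbb R^n$.

The growth bound permits Poisson's inequality in the upper or lower half-plane of each variable. By dominated convergence, $h_k\to0$ at every point with no real coordinate, and hence in $L^1_{\rm loc}(\mathbb C^n)$. The mean value inequality makes this convergence locally uniform.

The map $\pi:\mathbb C^n\to\mathbb C^n$ is proper and onto, so $N_k(\alpha T)/A_k\to0$. This contradicts Lemma 13 and proves (b). The last assertion of the theorem follows from (a), (b) and (2). ∎

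## VI. Conclusion

For polynomial stochastic systems on state spaces containing a translated open cone, degree growth restricts the available certificates. Polynomial drifts on semialgebraic state spaces require bounded degrees. When the noise has a bounded density, every drift requires polynomially bounded degrees. When the coefficients are algebraic and an independent integer-valued noise component is allowed, every drift requires subexponential growth. Example 2 shows that this last conclusion depends on arithmetic.

These conditions are necessary but not sufficient, as unstable linear systems show. We have not determined the best exponent in Theorem 7(a). Also, Example 2 resets a coordinate to a constant. We do not know whether algebraicity is needed for a random choice among finitely many maps whose Jacobian determinants are not identically zero.
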